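\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathbb X}
\newcommand{\B}{\mathfrak B}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\Hs}{\mathcal H}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\cc}{\mathbf c}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\br}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\val}{val}

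\begin{document}

\title[Generic uniqueness of optimal boundary mixing]{Generic uniqueness of optimal boundary controls for mixing by two-dimensional second-grade fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nondiffusive scalar is stirred by a second-grade fluid in a bounded, simply connected planar domain. The tangential wall traction is chosen in a ball of controls to minimize the terminal mix-norm, plus a quadratic cost of weight $\gamma$, minus an enstrophy reward of weight $\zeta$. Kinra proved that the optimal control is unique when $\gamma$ is large and both $\zeta$ and the wall friction $\beta$ vanish. We treat every $\gamma>0$, $\beta\ge0$ and $\zeta\ge0$. For an open dense set of admissible initial pairs, consisting of an $H^1$ scalar and an $H^3$ velocity, the optimal control is unique, satisfies a strong second-order sufficient condition, and is a locally Lipschitz function of the data. On a given ball of data this holds without exception once $\gamma>C(1+\zeta)$; for smaller $\gamma$ exceptions can occur. The results apply to a passive scalar on any time interval and to an active scalar on a short one. They also apply to an active scalar on any prescribed interval if the second-grade parameter is small enough in terms of that interval and the size of the data, a regime in which we prove well-posedness.
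\end{abstract}

\maketitle

\section{Introduction}

An incompressible flow that is tangent to the wall only rearranges the values of a nondiffusive scalar. Progress in mixing is therefore measured by a weak norm, here that of $(H^1(\Omega))'$; see \cite{MMP,LTD}. Minimization of this norm through a Navier-slip boundary input was analyzed by Hu \cite{Hu} for Stokes flows and by Hu and Wu \cite{HuWu} for Navier--Stokes flows. Kinra \cite{Kinra} recently carried the theory over to fluids of second grade.

Let $\Omega\subset\R^2$ be bounded and simply connected, with boundary $\Gamma$ of class $C^{4,1}$. Let $\nu,\alpha>0$, $\beta\ge0$ and $\Upsilon_\alpha(u)=u-\alpha\Delta u$. The state system of \cite{Kinra} is
\begin{equation}\label{state}
\left\{\begin{aligned}
&\partial_t\theta+u\cdot\nabla\theta=0,\qquad \diver u=0&&\text{in }\Omega,\\
&\partial_t\Upsilon_\alpha(u)-\nu\Delta u+\curl\Upsilon_\alpha(u)\times u+\nabla p=\xi\theta e_2&&\text{in }\Omega,\\
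&u\cdot n=0,\qquad \T u:=[2\nu\,n\cdot\mathbb D(u)+\beta u]\cdot\tau=g&&\text{on }\Gamma,\\
&\theta(0)=\theta_0,\qquad u(0)=u_0 .
\end{aligned}\right.
\end{equation}
Here $\mathbb D(u)$ is the symmetric gradient, and the scalar is passive for $\xi=0$ and active for $\xi=1$. The control $g$ belongs to
\[
\U=L^2(0,T;H^{5/2}(\Gamma))\cap H^1(0,T;H^{3/2}(\Gamma))
\]
and satisfies $\|g\|_\U\le M$ and $g(0)=\T u_0$. Given a horizon $T_*\in(0,T]$ and weights $\gamma>0$, $\zeta\ge0$, one minimizes
\begin{equation}\label{cost}
J=\frac12\|\theta(T_*)\|_{(H^1(\Omega))'}^2+\frac\gamma2\|g\|_\U^2-\frac\zeta2\int_0^{T_*}\|\curl u\|_{L^2(\Omega)}^2\,dt .
\end{equation}

In \cite{Kinra}, $T_*=T$ for the passive scalar and $T_*$ is a local existence time for the active one. That paper proves existence of an optimal control, directional differentiability and a first-order condition. Its final theorem gives uniqueness of the optimal control for $\beta=\zeta=0$ and large $\gamma$. Uniqueness for $\beta>0$ or $\zeta>0$, and continuation of the active problem, are listed there as open. For distributed control of second-grade fluids, the optimality conditions are due to Arada and Cipriano \cite{AC}, and uniqueness under restrictions on the data and parameters to Almeida, Chemetov and Cipriano \cite{ACC}. A large weight $\gamma$ makes stirring expensive, so it is natural to ask what happens without it. In nonconvex control problems minimizers need not be unique \cite{Pighin}.

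Our contributions are the following. The data range over a ball of arbitrary radius in $H^1\times H^3$, subject to the compatibility conditions of Subsection~\ref{ss:control}.
\begin{itemize}
\item For \emph{every} $\gamma>0$, $\beta\ge0$ and $\zeta\ge0$, the optimal control is unique for an open dense set of initial pairs $(\theta_0,u_0)$. On that set it satisfies the strong second-order sufficient condition and depends on the data in a locally Lipschitz way. The data with several optimal controls are also negligible in the sense of Haar null sets (Theorem~\ref{t:main}(i),(ii)).
\item If $\gamma>C_0(1+\zeta)$, uniqueness holds for all data in the ball, for any $\beta\ge0$ and $\zeta\geq0$ (Theorem~\ref{t:main}(iii)). This contains the uniqueness theorem of \cite{Kinra}. The linear growth in $\zeta$ cannot be improved (Remark~\ref{r:sharp}).
\item These statements hold on the horizons of \cite{Kinra}. For the active scalar they also hold with $T_*=T$, for any $T$, provided $\alpha\le\alpha_0$, where $\alpha_0$ depends on $T$ and on the size of the data and controls (Theorem~\ref{t:horizon}).
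\item On the same horizons, the cost is twice continuously Fr\'echet differentiable in the data and the control jointly (Theorem~\ref{t:C2}).
\end{itemize}

The plan of finding an open dense set of data with a unique, nondegenerate minimizer comes from finite-dimensional control theory \cite{CaSi}; see also \cite{BN}, and \cite{RT,Agrachev} for the use of points where the value function is touched from below. The closest infinite-dimensional results we know are those of Briani and Cardaliaguet \cite{BC} and Cardaliaguet and Souganidis \cite{CS} on mean field control. They rest on unique continuation for a parabolic optimality system, and they vary the initial time together with the initial state.

In our problem the initial time is fixed, and three further obstacles appear. First, the state equation does not smooth, so each differentiation costs a spatial derivative. We work with the transport equation for the generalized vorticity, a device going back to Cioranescu and Ouazar \cite{CO}, in a scale of three spaces. Second, the cost contains $\partial_tg$, so the equation for the optimal control is elliptic in time and space and is coupled nonlocally to the flow. Test directions whose linearized state vanishes at the final time turn the coupling into a Volterra term. A Carleman weight absorbs this term, as in the method of Bukhgeim and Klibanov \cite{BK}. Third, two minimizers could have different Lagrange multipliers for the constraint $\|g\|_\U\le M$. We show that a sufficiently rough initial traction determines the multiplier.

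Section~\ref{s:form} fixes the setting and Section~\ref{s:wp} treats the state system. Sections~\ref{s:lin} and~\ref{s:adj} concern the linearized equation, the adjoint state and differentiability. Section~\ref{s:opt} gives the optimality conditions, and Section~\ref{s:uni} proves the uniqueness theorem. No result of \cite{Kinra} is used in the proofs.

\section{Mathematical formulation}\label{s:form}

\subsection{Function spaces}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$. We put $u^\perp=(-u_2,u_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, $\tau=n^\perp$, and
\[
V^s=\{u\in H^s(\Omega)^2:\diver u=0,\ u\cdot n=0\},\qquad Z=H^2\cap H^1_0,\qquad H=H^{3/2}(\Gamma).
\]
The norm of $H$ is denoted by $|\cdot|$. Any fixed choice of equivalent Hilbert norms on $H$ and $H^{5/2}(\Gamma)$ may be used to define $\|\cdot\|_\U$. Since $\Omega$ is simply connected, $\nabla^\perp$ is an isomorphism of $H^{s+1}\cap H^1_0$ onto $V^s$ for $s=0,1,2,3$.

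Let $\kappa$ be the curvature of $\Gamma$, let $c_\Gamma=2\kappa-\beta/\nu\in C^{2,1}(\Gamma)$, and set
\[
\fa(u,w)=2(\mathbb D(u),\mathbb D(w))+\frac\beta\nu\int_\Gamma u\cdot w .
\]
By Korn's inequality, $\|u\|^2+\fa(u,u)$ is equivalent to $\|u\|_{H^1}^2$ on $V^1$. For $u\in V^2$ and $w\in V^1$ we have the standard identities
\begin{equation}\label{green}
\curl u=c_\Gamma\,u\cdot\tau+\nu^{-1}\T u\ \text{ on }\Gamma,\qquad
-(\Delta u,w)=\fa(u,w)-\nu^{-1}\int_\Gamma \T u\,(w\cdot\tau).
\end{equation}
Together with $\Delta u=\nabla^\perp\curl u$ and density, they give
\begin{equation}\label{acurl}
\fa(u,w)=(\curl u,\curl w)-\int_\Gamma c_\Gamma(u\cdot\tau)(w\cdot\tau),\qquad u,w\in V^1 .
\end{equation}

We use the scale
\[
E_2=H^1\times L^2\ \subset\ E_1=L^2\times H^{-1}\ \subset\ E_0=(H^1)'\times Z',
\]
whose embeddings are dense and compact. For a divergence-free tangent field $w$, define $w\cdot\nabla\eta$ componentwise by $\langle w\cdot\nabla\eta,\varphi\rangle=-\langle\eta,w\cdot\nabla\varphi\rangle$. Then
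\begin{equation}\label{prod}
\begin{gathered}
\|w\cdot\nabla\eta\|_{E_1}\le C\|w\|_{H^2}\|\eta\|_{E_2},\qquad
\|w\cdot\nabla\eta\|_{E_0}\le C\|w\|_{H^1}\|\eta\|_{E_2},\\
\|w\cdot\nabla\eta\|_{E_0}\le C\|w\|_{H^2}\|\eta\|_{E_1}.
\end{gathered}
\end{equation}
These follow from $H^1\subset L^4$ and $H^2\subset L^\infty$. For the last one, note that $w\cdot\nabla\varphi\in H^1_0$ when $w\in V^2$ and $\varphi\in Z$, because $w$ is tangent and $\varphi$ vanishes on $\Gamma$.

\subsection{Control problem}\label{ss:control}
The embedding $\U\subset L^2(0,T;H)$ is compact, and $g\mapsto g(0)$ maps $\U$ boundedly onto $H^2(\Gamma)$ \cite[Chapter~1]{LM}. Let $\U_0=\{h\in\U:h(0)=0\}$. We always decompose a control as
\[
g=a+b,\qquad a\in\U_0^\perp,\quad b\in\U_0 .
\]
Thus $a$ is the smallest control with initial value $g(0)$, and $\U_0^\perp$ is isomorphic to $H^2(\Gamma)$.

As in \cite{Kinra}, an initial datum is a pair $d=(\theta_0,u_0)\in H^1\times V^3$ with $\T u_0\in H^2(\Gamma)$. The space of data is normed by $\|\theta_0\|_{H^1}+\|u_0\|_{H^3}+\|\T u_0\|_{H^2(\Gamma)}$. A datum determines $a$ through $a(0)=\T u_0$, and its admissible set is
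\[
\U_{ad}(d)=\{a+b:\ b\in\U_0,\ \|a\|_\U^2+\|b\|_\U^2\le M^2\}.
\]
This set has at most one element when $\|a\|_\U\ge M$. We therefore fix any $R>0$ and consider the open set of data
\[
\D=\{d:\ \|\theta_0\|_{H^1}+\|u_0\|_{H^3}<R,\ \|a\|_\U<M\}.
\]
Put $I=[0,T_*]$. The only requirement on the horizon is the following one, which is verified in Theorem~\ref{t:horizon}.

\medskip\noindent
\textbf{(H)} For all $(\theta_0,u_0)\in H^1\times V^3$ and $g\in\U$ with $\|\theta_0\|_{H^1}+\|u_0\|_{H^3}<R$, $\|g\|_\U<2M$ and $g(0)=\T u_0$, system \eqref{state} has a solution on $I$, and these solutions form a bounded subset of $L^\infty(I;H^1\times V^3)$.

\subsection{Auxiliary results}
For $q\in Z'$ and $g\in H$, the Lax--Milgram theorem defines $u=Kq+Lg\in V^1$ by
\begin{equation}\label{KL}
(u,w)+\alpha\fa(u,w)=-\langle q,\varphi\rangle+\frac\alpha\nu\int_\Gamma g\,(w\cdot\tau)\qquad\text{for all }w=\nabla^\perp\varphi,\ \varphi\in Z .
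\end{equation}

\begin{lemma}\label{l:ell}
The operators $K:Z'\to V^1$, $K:H^{-1}\to V^2$, $K:L^2\to V^3$ and $L:H\to V^3$ are bounded. The map $(q,g)\mapsto Kq+Lg$ is an isomorphism of $L^2\times H$ onto $V^3$, with inverse $u\mapsto(\curl\Upsilon_\alpha(u),\T u)$.
\end{lemma}

\begin{proof}
Let $\omega=\curl u$. By \eqref{acurl} and $w\cdot\tau=\partial_n\varphi$, equation \eqref{KL} reads
\[
(\omega,\varphi-\alpha\Delta\varphi)=\langle q,\varphi\rangle-\alpha\int_\Gamma(c_\Gamma\,u\cdot\tau+\nu^{-1}g)\,\partial_n\varphi,\qquad\varphi\in Z .
\]
If $q\in H^{-1}$, the same identity is satisfied by the $H^1$ solution of
\begin{equation}\label{dir}
\tilde\omega-\alpha\Delta\tilde\omega=q\ \text{ in }\Omega,\qquad \tilde\omega=c_\Gamma\,u\cdot\tau+\nu^{-1}g\ \text{ on }\Gamma .
\end{equation}
Since $1-\alpha\Delta$ maps $Z$ onto $L^2$, we get $\omega=\tilde\omega\in H^1$, and so $u\in V^2$. If $q\in L^2$, the boundary value in \eqref{dir} now lies in $H^{3/2}(\Gamma)$. Hence $\omega\in H^2$ and $u\in V^3$. Each step comes with the corresponding estimate. By \eqref{dir} and \eqref{green}, $\curl\Upsilon_\alpha(u)=q$ and $\T u=g$. Conversely, \eqref{green} shows that every $u\in V^3$ satisfies \eqref{KL} with these $q$ and $g$.
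\end{proof}

From now on the initial state is described by $y_0=(\theta_0,q_0)$, where $q_0=\curl\Upsilon_\alpha(u_0)$. A datum together with a compatible control is then an arbitrary point
\[
\x=(y_0,g)\in\X:=E_2\times\U,\qquad u_0=Kq_0+Lg(0).
\]
The space of data is identified with $E_2\times\U_0^\perp$, and $\Pi$ denotes the orthogonal projection of $\X$ onto it. The points described in (H) form a bounded, open, convex set $\B\subset\X$. We also use
\[
\X_w=E_1\times L^2(0,T;H),
\]
with norm $\|\cdot\|_w$. The embedding $\X\subset\X_w$ is dense and compact.

Next let $u\in C(I;V^2)\cap L^\infty(I;V^3)$. By interpolation, $u\in C(I;C^1(\overline\Omega))$. Let $X(t,s,\cdot)$ be its flow from time $s$ to time $t$, and put $P(t,s)\varphi=\varphi\circ X(s,t,\cdot)$ for $s,t\in I$. Set $\mathbb Y=C(I;E_1)\cap W^{1,1}(I;E_0)$.

\begin{lemma}\label{l:tr}
Let $u$ range over a bounded subset of $L^\infty(I;V^3)$, equipped with the metric of $C(I;V^2)$.
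\begin{enumerate}
\item[(i)] The operators $P(t,s)$ are uniformly bounded on each $E_j$, and $(u,t,s,\eta)\mapsto P(t,s)\eta$ is continuous with values in $E_j$. They are isometries of $L^2$, and
\[
\|\nabla P(t,0)\varphi\|\le\exp\Big(\int_0^t\|\nabla u\|_{L^\infty}\Big)\|\nabla\varphi\| .
\]
\item[(ii)] If $\eta_0\in E_1$ and $f\in L^1(I;E_1)$, then $\eta(t)=P(t,0)\eta_0+\int_0^tP(t,s)f(s)\,ds$ belongs to $\mathbb Y$ and solves $\partial_t\eta+u\cdot\nabla\eta=f$. Conversely, every $\eta\in\mathbb Y$ solving this equation with $f\in L^1(I;E_0)$ is given by the same formula.
\end{enumerate}
\end{lemma}

\begin{proof}
The flow preserves area and $\Gamma$. Differentiating its equation and using $H^3\subset W^{1,\infty}\cap W^{2,4}$, we bound $\nabla X$ in $L^\infty$ and $\nabla^2X$ in $L^4$ by Gronwall's lemma. The chain rule gives the stated gradient bound, and also
\[
\|\nabla^2(\varphi\circ X)\|\le\|\nabla X\|_{L^\infty}^2\|\nabla^2\varphi\|+\|\nabla^2X\|_{L^4}\|\nabla\varphi\|_{L^4}.
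\]
So $P$ is bounded on $L^2$, $H^1$, $H^1_0$ and $Z$. Since $P(t,s)^*=P(s,t)$ in $L^2$, it extends to their duals. The flow depends continuously on $(u,t,s)$ in $C^1(\overline\Omega)$. This proves the continuity in (i) for $\eta\in C^1(\overline\Omega)^2$, and the general case follows by density.

For $\eta\in C^1(\overline\Omega)^2$ we have
\[
\partial_tP(t,s)\eta=-u(t)\cdot\nabla P(t,s)\eta,\qquad \partial_sP(t,s)\eta=P(t,s)\big(u(s)\cdot\nabla\eta\big).
\]
By \eqref{prod} and density, both identities hold in $E_0$ for $\eta\in E_1$. The first gives the direct statement in (ii). The second gives the converse, on differentiating $s\mapsto P(t,s)\eta(s)$.
\end{proof}

\section{Well-posedness of the state system}\label{s:wp}

Put $\mu=\nu/\alpha$. For $y=(\theta,q)$ and $g\in H$, define
\[
\K(y,g)=Kq+Lg,\qquad N(y,g)=\big(0,\ \mu\curl\K(y,g)-\mu q+\xi\partial_1\theta\big).
\]
By Lemma~\ref{l:ell}, the linear maps $\K:E_j\times H\to V^{j+1}$ and $N:E_j\times H\to E_j$ are bounded for $j=0,1,2$. When $j=0$ we use $\langle\partial_1\theta,\varphi\rangle=-\langle\theta,\partial_1\varphi\rangle$ for $\varphi\in Z$.

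If $q=\curl\Upsilon_\alpha(u)$, then $\curl\Upsilon_\alpha(u)\times u=qu^\perp$ and $-\nu\Delta\curl u=\mu(q-\curl u)$. Taking the curl in \eqref{state} therefore gives
\begin{equation}\label{vort}
\partial_ty+u\cdot\nabla y=N(y,g),\qquad u=\K(y,g),\qquad y(0)=y_0 .
\end{equation}
Conversely, let $y\in L^\infty(I;E_2)$ solve \eqref{vort}. Then $\partial_ty\in L^\infty(I;E_1)$ and $\partial_tu\in L^2(I;V^2)$. The momentum equation without pressure has a residual in $L^2(I;L^2)$ whose curl vanishes, so the residual is a gradient. Hence \eqref{state} and \eqref{vort} are equivalent for $(\theta,u)\in L^\infty(I;H^1\times V^3)$. Observe that $\partial_tg$ does not occur in \eqref{vort}.

\begin{lemma}\label{l:loc}
For $\x\in\X$, system \eqref{vort} has a solution $y\in C([0,t_0];E_2)$, where $t_0\in(0,T]$ depends on $\x$ only through bounds for $\|y_0\|_{E_2}$ and $\sup_t|g(t)|$. It is unique in $L^\infty(0,t_0;E_2)$, and it can be continued as long as $\|y(t)\|_{E_2}$ stays bounded.
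\end{lemma}

\begin{proof}
Let $R_1=\|K\|(\|q_0\|+1)+\|L\|\sup|g|$, with operator norms into $V^3$. The set of $u\in C([0,t_0];V^2)$ with $\sup\|u\|_{H^3}\le R_1$ is complete in the metric of $C([0,t_0];V^2)$. For such $u$ define $y=(\theta,q)\in C([0,t_0];E_2)$ by
\begin{equation}\label{mild}
\begin{aligned}
\theta(t)&=P(t,0)\theta_0,\\
q(t)&=e^{-\mu t}P(t,0)q_0+\int_0^te^{-\mu(t-s)}P(t,s)\big(\mu\curl u+\xi\partial_1\theta\big)(s)\,ds .
\end{aligned}
\end{equation}
For small $t_0$ we have $\|q(t)\|\le\|q_0\|+1$, so $u\mapsto\K(y,g)$ preserves the set. If $\tilde u$ produces $\tilde y$, the difference $(\rho,r)=\tilde y-y$ satisfies
\[
(\partial_t+u\cdot\nabla)(\rho,r)=-(\tilde u-u)\cdot\nabla\tilde y+\big(0,\ \mu\curl(\tilde u-u)-\mu r+\xi\partial_1\rho\big).
\]
Lemma~\ref{l:tr}, \eqref{prod} and Gronwall's lemma give
\[
\|\tilde y(t)-y(t)\|_{E_1}\le C\int_0^t\|\tilde u-u\|_{H^2}\,ds .
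\]
So the map is a contraction for small $t_0$, and the same inequality proves uniqueness. Continuation follows from the way $t_0$ depends on the data.
\end{proof}

\begin{theorem}\label{t:horizon}
Let $T,R,M>0$ and $\beta\ge0$. Condition {\rm(H)} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\xi=0$, $\alpha>0$ and $T_*=T$;
\item[(b)] $\xi=1$, $\alpha>0$ and $T_*$ is small enough;
\item[(c)] $\xi=1$, $T_*=T$ and $0<\alpha\le\alpha_0$, for some $\alpha_0=\alpha_0(\Omega,\nu,\beta,T,R,M)>0$.
\end{enumerate}
\end{theorem}

Cases (a) and (b) are the horizons of \cite{Kinra}. Estimates uniform in $\alpha$ for a second-grade fluid without a scalar appear in \cite{Busuioc}. The logarithmic control of $\nabla\theta$ below is borrowed from the Newtonian Boussinesq theory \cite{Chae,HouLi}.

\begin{proof}
Case (b) is Lemma~\ref{l:loc}. In case (a), \eqref{mild} gives $\|q(t)\|\le\|q_0\|+C\int_0^t(\|q\|+|g|)\,ds$. This bounds $q$, then $u$ in $V^3$, and then $\theta$ in $H^1$.

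In case (c) let $\alpha\le1$. Constants in the rest of the proof depend only on $\Omega,\nu,\beta,T,R,M$. Let $L_1$ be the operator $L$ for the parameter value $\alpha=1$, and let $\mathbb P$ be the Leray projector. Put
\[
G=L_1g,\qquad v=u-G,\qquad m=-\mathbb P\Delta v,\qquad\omega=\curl u .
\]
Then $G$ is bounded in $H^1(0,T;V^3)$ and $\T v=0$. Also $m(t)\in V^1$, and $(m,w)=\fa(v,w)$ for $w\in V^1$ by \eqref{green}. We apply Lemma~\ref{l:ell} with parameter $1$, using $\curl\Upsilon_1(v)=\curl(v+m)$ and $\alpha\Delta\omega=\omega-q$. This gives
\begin{equation}\label{ellu}
\|v\|_{H^2}\le C(\|v\|+\|m\|),\qquad \alpha\|u\|_{H^3}\le C(1+\|\omega\|+\|q\|).
\end{equation}
The momentum equation becomes
\begin{equation}\label{mom}
\partial_t(v+\alpha m)+\nu m+\mathbb P(qu^\perp)=\mathbb Pf,\qquad q=\omega+r+\alpha\curl m,
\end{equation}
where $f=\theta e_2-\partial_t\Upsilon_\alpha(G)+\nu\Delta G$ and $r=-\alpha\Delta\curl G$. Since $\|\theta(t)\|=\|\theta_0\|$, we have $\|f\|_{L^2(L^2)}+\|r\|_{L^\infty(L^2)}\le C$. On compact intervals of existence $v\in C(V^3)\cap H^1(V^2)$, which justifies the tests below. Suppose that on $[0,t_1]$
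\begin{equation}\label{boot}
\alpha\big(\|u\|_{H^2}+\|\nabla u\|_{L^\infty}\big)\le\nu/4 .
\end{equation}

\medskip\noindent\textbf{Step 1: the energy estimate.}
Test \eqref{mom} by $v$. We have $u^\perp\cdot v=G^\perp\cdot v\in H^1_0$, and $\alpha\|m\|\le C$ by \eqref{boot}. Hence
\[
|(qu^\perp,v)|\le|(\omega+r,G^\perp\cdot v)|+\alpha|(m,\nabla^\perp(G^\perp\cdot v))|\le C(1+\|v\|_{H^1})(1+\|v\|).
\]
The linear terms give $\frac12\frac d{dt}(\|v\|^2+\alpha\fa(v,v))+\nu\fa(v,v)$. By the inequalities of Korn, Young and Gronwall,
\begin{equation}\label{en1}
\sup_{[0,t_1]}\|v\|^2+\int_0^{t_1}\|v\|_{H^1}^2\,dt\le C .
\end{equation}

\medskip\noindent\textbf{Step 2: the enstrophy estimate.}
Test \eqref{mom} by $m$. From $(\curl m)u^\perp=(u\cdot\nabla)m-\sum_ju_j\nabla m_j$ and \eqref{boot},
\[
\alpha|((\curl m)u^\perp,m)|=\alpha|((m\cdot\nabla)u,m)|\le\tfrac\nu4\|m\|^2 .
\]
Agmon's inequality, \eqref{ellu} and \eqref{en1} give $\|u\|_{L^\infty}\le C(1+\|m\|)^{1/2}$. Therefore
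\[
|((\omega+r)u^\perp,m)|\le C(1+\|v\|_{H^1})(1+\|m\|)^{3/2}\le\tfrac\nu4\|m\|^2+C(1+\|v\|_{H^1}^4).
\]
It follows that
\[
\frac d{dt}\big(\fa(v,v)+\alpha\|m\|^2\big)+\frac\nu2\|m\|^2\le C\|f\|^2+C(1+\|v\|_{H^1}^2)(1+\fa(v,v)).
\]
By \eqref{en1}, Gronwall's lemma and \eqref{ellu},
\begin{equation}\label{en2}
\sup_{[0,t_1]}\|u\|_{H^1}^2+\int_0^{t_1}\|u\|_{H^2}^2\,dt\le C .
\end{equation}

\medskip\noindent\textbf{Step 3: closing the argument.}
Let $Y=\sup_{[0,t_1]}\|u\|_{H^3}$. The Brezis--Gallou\"et inequality \cite{BG} states that
\[
\|\varphi\|_{L^\infty}\le C(1+\|\varphi\|_{H^1})\Big(1+\sqrt{\log(1+\|\varphi\|_{H^2})}\Big).
\]
Applying it to $\nabla u$ and using \eqref{en2} and Lemma~\ref{l:tr}, we find
\[
\|\nabla\theta(t)\|\le C\exp\Big(C\sqrt{\log(1+Y)}\Big)\le C(1+Y)^{1/2}.
\]
By \eqref{mild},
\[
\|q(t)\|\le\|q_0\|+\sup\|\omega\|+\frac\alpha\nu\sup\|\nabla\theta\|\le C+C\alpha(1+Y)^{1/2}.
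\]
Inserting this in \eqref{ellu} yields $Y\le C/\alpha$. Interpolation with \eqref{en2} now gives
\[
\alpha\big(\|u\|_{H^2}+\|\nabla u\|_{L^\infty}\big)\le C\alpha\|u\|_{H^1}^{1/2}Y^{1/2}\le C\alpha^{1/2}.
\]
For small $\alpha$ this is at most $\nu/8$, and \eqref{boot} is strict at $t=0$. By continuity, \eqref{boot} holds on the whole interval of existence. The bounds on $Y$ and $\nabla\theta$, with Lemma~\ref{l:loc}, then prove (H).
\end{proof}

Condition (H) is assumed in the remainder of the paper.

\section{Linearized state equation and stability}\label{s:lin}

Let $\cc=(y,u)$ be any element of $\mathcal C=C(I;E_2\times V^3)$, not necessarily a state. Given $\e=(\eta_0,h)\in\X_w$, consider
\begin{equation}\label{lin}
\partial_t\eta+u\cdot\nabla\eta+z\cdot\nabla y=N(\eta,h)+f,\qquad z=\K(\eta,h),\qquad\eta(0)=\eta_0 .
\end{equation}
The equation has the form $\partial_t\eta+u\cdot\nabla\eta=A(t)\eta+B(t)h+f$, where
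\[
A(t)\eta=N(\eta,0)-\K(\eta,0)\cdot\nabla y(t),\qquad B(t)h=N(0,h)-Lh\cdot\nabla y(t).
\]
By \eqref{prod}, $A(t)$ is bounded on $E_0$ and on $E_1$, and $B(t):H\to E_1$ is bounded. Both are continuous in operator norm as functions of $(\cc,t)$.

\begin{lemma}\label{l:lin}
There are operators $\Phi(t,s)$, $s,t\in I$, acting on $E_j$ for $j=0,1$, with $\Phi(t,t)=\mathrm{Id}$ and $\Phi(t,s)\Phi(s,r)=\Phi(t,r)$. They are bounded in terms of $\|\cc\|_{\mathcal C}$, and $(\cc,t,s,\eta)\mapsto\Phi(t,s)\eta$ is continuous. Every solution $\eta\in\mathbb Y$ of \eqref{lin} with $f\in L^1(I;E_0)$ satisfies
\begin{equation}\label{voc}
\eta(t)=\Phi(t,0)\eta_0+\int_0^t\Phi(t,s)\big(B(s)h(s)+f(s)\big)\,ds .
\end{equation}
For $f=0$, this formula defines a solution in $\mathbb Y$.
\end{lemma}

\begin{proof}
Solve $\Phi(t,s)\eta=P(t,s)\eta+\int_s^tP(t,r)A(r)\Phi(r,s)\eta\,dr$ by iteration. Lemma~\ref{l:tr}(i) holds for both orders of $s$ and $t$. Hence the $j$-th term of the resulting series has norm at most $C^{j+1}|t-s|^j/j!$ and is continuous in $(\cc,t,s,\eta)$. This gives the bounds and the continuity. The composition law follows from uniqueness for the integral equation. By Lemma~\ref{l:tr}(ii), problem \eqref{lin} reduces to the corresponding inhomogeneous integral equation, whose unique solution is \eqref{voc}.
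\end{proof}

We denote the solution with $f=0$ by $S_\cc\e=(\eta,z)$. The map $(\cc,\e)\mapsto S_\cc\e$ is continuous from $\mathcal C\times\X_w$ into
\[
\mathbb S=C(I;E_1)\times L^2(I;V^2),
\]
and, for $\cc$ in a bounded set and almost every $t$,
\begin{equation}\label{linest}
\|\eta(t)\|_{E_1}+\|z(t)\|_{H^2}\le C\Big(\|\eta_0\|_{E_1}+|h(t)|+\int_0^t|h|\,ds\Big),\qquad \|S_\cc\e\|_{\mathbb S}\le C\|\e\|_w .
\end{equation}

\begin{lemma}[Stability]\label{l:stab}
Let $\x,\tilde\x\in\B$ have states $\cc=(y,u)$ and $\tilde\cc=(\tilde y,\tilde u)$, and let $\bar\cc=(\cc+\tilde\cc)/2$. Then
\begin{equation}\label{diff}
\tilde\cc-\cc=S_{\bar\cc}(\tilde\x-\x).
\end{equation}
Moreover, $\x\mapsto\cc$ is continuous from $\B$ into $\mathcal C$.
\end{lemma}

\begin{proof}
Identity \eqref{diff} follows from $\tilde u\cdot\nabla\tilde y-u\cdot\nabla y=\bar u\cdot\nabla(\tilde y-y)+(\tilde u-u)\cdot\nabla\bar y$. Let $\x_n\to\x$ in $\B$. By \eqref{diff} and \eqref{linest}, $y_n\to y$ in $C(I;E_1)$. So $u_n\to u$ in $C(I;V^2)$, with a uniform bound in $V^3$. Lemma~\ref{l:tr}(i) and \eqref{mild} now give first $\theta_n\to\theta$ in $C(I;H^1)$ and then $q_n\to q$ in $C(I;L^2)$.
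\end{proof}

\section{Adjoint state and differentiability of the cost}\label{s:adj}

For $S=(\eta,z)$ and $S'=(\eta',z')$ in $\mathbb S$, let $[\eta]_1$ denote the first component of $\eta$, and put
\[
\br{S,S'}=\big([\eta(T_*)]_1,[\eta'(T_*)]_1\big)_{(H^1)'}-\zeta\int_I(\curl z,\curl z')\,dt .
\]
If $\cc$ is the state of $\x=(y_0,g)$, the cost \eqref{cost} is
\[
J(\x)=F(\x)+\frac\gamma2\|g\|_\U^2,\qquad F(\x)=\frac12\br{\cc,\cc}.
\]

\subsection{Duality relation}
Define the adjoint state $\fp_\cc(t)\in E_0'=H^1\times Z$ by
\[
\langle\fp_\cc(t),\eta\rangle=\big(\theta(T_*),[\Phi(T_*,t)\eta]_1\big)_{(H^1)'}-\zeta\int_t^{T_*}\big(\curl u(s),\curl\K(\Phi(s,t)\eta,0)\big)\,ds .
\]
By Lemma~\ref{l:lin}, $\|\fp_\cc(t)\|_{E_0'}\le C(1+\zeta)$ for the states of points of $\B$, and $\langle\fp_\cc(t),\eta\rangle$ is continuous in $(\cc,t,\eta)$. If $S=(\eta,z)$, with $\eta\in\mathbb Y$, solves \eqref{lin} with $f\in L^1(I;E_0)$, then \eqref{voc} and Fubini's theorem give
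\begin{equation}\label{dual}
\br{\cc,S}=\br{\cc,S_\cc\e}+\int_I\langle\fp_\cc,f\rangle\,dt .
\end{equation}
This is the only property of the adjoint equation that we need. In particular, no boundary condition has to be identified for it.

\subsection{Second-order differentiability}
By the third estimate in \eqref{prod}, the form
\begin{equation}\label{Qc}
\mathcal Q_\cc[S,S']=\br{S,S'}-\int_I\langle\fp_\cc,\ z\cdot\nabla\eta'+z'\cdot\nabla\eta\rangle\,dt
\end{equation}
is bounded on $\mathbb S\times\mathbb S$. By dominated convergence it is jointly continuous in $(\cc,S,S')$. With the notation of Lemma~\ref{l:stab}, set
\[
Q_{\x,\tilde\x}[\e,\e']=\mathcal Q_\cc[S_{\bar\cc}\e,S_{\tilde\cc}\e'] .
\]

\begin{theorem}\label{t:C2}
The function $F$ is of class $C^2$ on $\B$, with $F'(\x)\e=\br{\cc,S_\cc\e}$ and $F''(\x)=Q_{\x,\x}$. For $\x,\tilde\x\in\B$,
\begin{gather}
F'(\tilde\x)\e-F'(\x)\e=Q_{\x,\tilde\x}[\tilde\x-\x,\e],\label{secant}\\
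|F'(\x)\e|\le C_0(1+\zeta)\|\e\|_w,\qquad|Q_{\x,\tilde\x}[\e,\e']|\le C_0(1+\zeta)\|\e\|_w\|\e'\|_w,\label{weakb}
\end{gather}
where $C_0$ does not depend on $\gamma$, $\zeta$, $\x$ or $\tilde\x$. The map $(\x,\tilde\x)\mapsto Q_{\x,\tilde\x}$ is continuous in the norm of bilinear forms on $\X$.
\end{theorem}

\begin{proof}
The bounds \eqref{weakb} for the stated expressions follow from \eqref{linest}. Put $\delta=(\delta y,\delta u)=\tilde\cc-\cc$. By \eqref{diff}, $\|\delta\|_{\mathbb S}\le C\|\tilde\x-\x\|_w$. The pair $\delta$ solves \eqref{lin} at $\cc$, with data $\tilde\x-\x$ and $f=-\delta u\cdot\nabla\delta y$. Hence \eqref{dual} gives
\[
F(\tilde\x)-F(\x)=\br{\cc,\delta}+\tfrac12\br{\delta,\delta}=\br{\cc,S_\cc(\tilde\x-\x)}+\tfrac12\mathcal Q_\cc[\delta,\delta].
\]
This identifies the Fr\'echet derivative $F'$.

Next, $(\tilde\eta,\tilde z)=S_{\tilde\cc}\e$ solves \eqref{lin} at $\cc$, with data $\e$ and $f=-\delta u\cdot\nabla\tilde\eta-\tilde z\cdot\nabla\delta y$. Using \eqref{dual} again,
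\[
F'(\tilde\x)\e=\br{\delta,S_{\tilde\cc}\e}+\br{\cc,S_{\tilde\cc}\e}=F'(\x)\e+\mathcal Q_\cc[\delta,S_{\tilde\cc}\e].
\]
By \eqref{diff}, this is \eqref{secant}.

Finally, let $(\x_n,\tilde\x_n)\to(\x,\tilde\x)$, and let $\e_n,\e_n'$ be bounded in $\X$. Along a subsequence they converge in $\X_w$ to some $\e,\e'$. The states converge in $\mathcal C$ by Lemma~\ref{l:stab}. Therefore $Q_{\x_n,\tilde\x_n}[\e_n,\e_n']$ and $Q_{\x,\tilde\x}[\e_n,\e_n']$ both tend to $Q_{\x,\tilde\x}[\e,\e']$. This proves continuity in norm. Together with \eqref{secant}, it shows that $F'$ has the continuous derivative $Q_{\x,\x}$.
\end{proof}

Since $\B$ is convex, \eqref{weakb} makes $F$ Lipschitz for $\|\cdot\|_w$. Thus $F$ is bounded and weakly sequentially continuous on $\B$.

\section{Existence of optimal controls and optimality conditions}\label{s:opt}

We call $\x=(y_0,g)$ \emph{admissible} for $d\in\D$ if $\Pi\x=d$ and $\|g\|_\U\le M$. We call it \emph{optimal} if it also attains the infimum $\val(d)$ of $J$ over such points. For $\e=(\eta_0,k)$ and $\e'=(\eta_0',k')$, put
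\[
\ell(\x,\lambda)\e=F'(\x)\e+\lambda(g,k)_\U,\qquad\Hs(\x,\lambda)[\e,\e']=F''(\x)[\e,\e']+\lambda(k,k')_\U .
\]
A control direction $h$ is identified with $(0,h)\in\X$.

\begin{lemma}\label{l:opt}
\begin{enumerate}
\item[(i)] Every $d\in\D$ has an optimal point, and $\val$ is locally Lipschitz on $\D$.
\item[(ii)] If $d_n\to d\in\D$, $\x_n$ is admissible for $d_n$, and $J(\x_n)\to\val(d)$, then a subsequence of $\x_n$ converges in $\X$ to an optimal point for $d$.
\item[(iii)] Each optimal point has a unique multiplier $\lambda\ge\gamma$ such that
\begin{equation}\label{kkt}
\ell(\x,\lambda)h=0\quad\text{for all }h\in\U_0,\qquad(\lambda-\gamma)(M-\|g\|_\U)=0 .
\end{equation}
On the optimal points near a given one, $\lambda$ is a Lipschitz function of $\x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Existence follows from weak compactness and weak lower semicontinuity. Let $r(d)=(M^2-\|a\|_\U^2)^{1/2}$, a smooth positive function on $\D$. Then $\val(d)$ is the minimum of $J(d+r(d)h)$ over the unit ball of $\U_0$, so it is locally Lipschitz.

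In (ii), a weak limit $\x$ of a subsequence is admissible for $d$ and satisfies $J(\x)\le\val(d)$. So it is optimal. Since $F(\x_n)\to F(\x)$ and $\gamma>0$, we get $\|g_n\|_\U\to\|g\|_\U$, and the convergence is strong.

If $\|g\|_\U<M$, then \eqref{kkt} holds with $\lambda=\gamma$, and the same is true at nearby optimal points. If $\|g\|_\U=M$, then $b\ne0$, and Lagrange's rule gives \eqref{kkt}. Taking $h=b$ shows that $\lambda=-F'(\x)b/\|b\|_\U^2$ at $\x$ and at all nearby optimal points. This proves (iii).
\end{proof}

\begin{definition}
The \emph{critical space} of an optimal point is $\U_0$ if $\lambda=\gamma$, and $\{h\in\U_0:(b,h)_\U=0\}$ if $\lambda>\gamma$. The point is \emph{nondegenerate} if $\Hs(\x,\lambda)[h,h]\ge c\|h\|_\U^2$ on its critical space, for some $c>0$.
\end{definition}

This is the strong second-order sufficient condition of Robinson \cite{Robinson}. The next lemma adapts his stability theory to our constraint.

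\begin{lemma}\label{l:open}
Let $\G$ be the set of $d\in\D$ whose optimal point is unique and nondegenerate. Then $\G$ is open, and the optimal control $g^*(d)$ is locally Lipschitz from $\G$ into $\U$. For each $d\in\G$ there is $c>0$ such that
\begin{equation}\label{growth}
J(y_0,g)\ge\val(d)+c\|g-g^*(d)\|_\U^2\qquad\text{for all }g\in\U_{ad}(d).
\end{equation}
\end{lemma}

\begin{proof}
Fix $d\in\G$, with optimal point $\x$ and multiplier $\lambda$, and write $\Hs=\Hs(\x,\lambda)$. Projecting onto the critical space shows that
\begin{equation}\label{star}
h_n\in\U_0,\quad\|h_n\|_\U\to1,\quad(\lambda-\gamma)(b,h_n)_\U\to0\qquad\Longrightarrow\qquad\liminf_n\Hs[h_n,h_n]>0 .
\end{equation}
By Lemma~\ref{l:opt}, optimal points for data tending to $d$ converge to $\x$, and their multipliers converge to $\lambda$.

\medskip\noindent\textbf{Step 1: local uniqueness and Lipschitz dependence.}
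We claim that $\|\x'-\x''\|_\X\le C\|d'-d''\|_\X$ whenever $\x',\x''$ are optimal for data $d',d''$ near $d$. Otherwise there are optimal points $\x_n,\tilde\x_n\to\x$ with
\[
t_n=\|\tilde\x_n-\x_n\|_\X>0,\qquad\|\Pi(\tilde\x_n-\x_n)\|_\X=o(t_n).
\]
Let $h_n=(\tilde b_n-b_n)/t_n$, so that $\|h_n\|_\U\to1$. Subtract the two conditions \eqref{kkt}, test by $h_n$, and divide by $t_n$. Theorem~\ref{t:C2} gives
\begin{equation}\label{sub}
\Hs[h_n,h_n]+\frac{\tilde\lambda_n-\lambda_n}{t_n}\,s_n=o(1),
\end{equation}
where
\[
s_n=\tfrac12(b_n+\tilde b_n,h_n)_\U=\frac{\|\tilde g_n\|_\U^2-\|g_n\|_\U^2}{2t_n}+o(1).
\]
By Lemma~\ref{l:opt}(iii), $|\tilde\lambda_n-\lambda_n|\le Ct_n$. The second condition in \eqref{kkt} implies
\[
(\tilde\lambda_n-\lambda_n)(\|\tilde g_n\|_\U^2-\|g_n\|_\U^2)\ge0 .
\]
So \eqref{sub} yields $\limsup\Hs[h_n,h_n]\le0$. If $\lambda>\gamma$, both controls have norm $M$ for large $n$. Then $s_n\to0$, and hence $(b,h_n)_\U\to0$. In either case \eqref{star} is contradicted. The claim follows, and the choice $d'=d''$ gives uniqueness near $d$.

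\medskip\noindent\textbf{Step 2: nondegeneracy persists.}
Suppose that degenerate optimal points $\x_n$ converge to $\x$. Choose unit vectors $h_n$ in their critical spaces with $\Hs(\x_n,\lambda_n)[h_n,h_n]\le1/n$. If $\lambda>\gamma$, then $(b_n,h_n)_\U=0$ for large $n$, so $(b,h_n)_\U\to0$. Since $F''$ is continuous, this contradicts \eqref{star}. Hence $\G$ is open.

\medskip\noindent\textbf{Step 3: quadratic growth.}
If \eqref{growth} fails, there are admissible points $\x_n=\x+t_nh_n$, with $h_n\in\U_0$, $\|h_n\|_\U=1$, $t_n>0$ and $J(\x_n)-J(\x)=o(t_n^2)$. As $t_n\le2M$, Lemma~\ref{l:opt}(ii) gives $t_n\to0$. Taylor's formula and \eqref{kkt} give
\[
J(\x_n)-J(\x)=\frac{t_n^2}2\big(\Hs[h_n,h_n]+o(1)\big)+\frac{\lambda-\gamma}2\big(\|g\|_\U^2-\|g_n\|_\U^2\big).
\]
The last term is nonnegative. Therefore $\limsup\Hs[h_n,h_n]\le0$, and the last term is $O(t_n^2)$. Since $\|g\|_\U^2-\|g_n\|_\U^2=-2t_n(b,h_n)_\U-t_n^2$, we get $(\lambda-\gamma)(b,h_n)_\U\to0$. This contradicts \eqref{star} once more.
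\end{proof}

\section{Uniqueness of the optimal control}\label{s:uni}

\subsection{Unique continuation for the optimality system}
The next lemma treats an elliptic Cauchy problem with a memory term. Convex weights of the kind used here are classical \cite{AN}.

\begin{lemma}\label{l:carl}
Let $h\in\U_0$ and $\mathfrak h(t)=|h(t)|+\int_0^t|h|\,ds$. If
\[
|(h,k)_\U|\le C\int_0^T\mathfrak h(t)\,|k(t)|\,dt\qquad\text{for all }k\in\U,
\]
then $h=0$.
\end{lemma}

\begin{proof}
Since $\U$ is dense in $L^2(0,T;H)$, there is $\phi\in L^2(0,T;H)$ with $(h,k)_\U=\int_0^T(\phi,k)_H\,dt$. The inequality extends to all $k\in L^2(0,T;H)$ for this integral. Taking for $k$ the restriction of $\phi$ to measurable sets gives $|\phi(t)|\le C\mathfrak h(t)$ almost everywhere.

Choose an orthonormal basis $(\psi_j)$ of $H$ such that $(\psi_j,\cdot)_{H^{5/2}}=r_j^2(\psi_j,\cdot)_H$. Let $h_j,\phi_j$ be the coordinates of $h,\phi$. Testing with multiples of $\psi_j$ by arbitrary functions in $H^1(0,T)$, we find $h_j\in H^2(0,T)$ and
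\[
-h_j''+r_j^2h_j=\phi_j,\qquad h_j(0)=h_j'(0)=0 .
\]
The condition $h_j'(0)=0$ holds because $k(0)$ is unrestricted.

Let $s>0$ and $w(t)=\exp(s(T-t)^2/2)$. For $r\in\R$ and $v\in H^1_0(0,T)$, put $\tilde v=wv$. Then
\[
\int_0^Tw^2(v'-rv)^2=\int_0^T\big(\tilde v'+(s(T-t)-r)\tilde v\big)^2\ge\int_0^T(s(T-t)-r)(\tilde v^2)'=s\int_0^Tw^2v^2 .
\]
Using this with $r$ and with $-r$ gives, uniformly in $r$,
\begin{equation}\label{carl}
s^2\int_0^Tw^2v^2\le\int_0^Tw^2(v''-r^2v)^2,\qquad v\in H^2_0(0,T).
\end{equation}
Fix $t_1<T$ and a smooth function $\chi$ that equals $1$ on $[0,t_1]$ and vanishes near $T$. Apply \eqref{carl} to $\chi h_j$ with $r=r_j$, and sum over $j$. As $w$ decreases, we obtain
\[
s^2\int_0^{t_1}w^2|h|^2\le\int_0^{t_1}w^2|\phi|^2+w(t_1)^2C_1,\qquad C_1=\int_{t_1}^T|2\chi'\partial_th+\chi''h-\chi\phi|^2<\infty .
\]
The monotonicity of $w$ also gives $w(t)\int_0^t|h|\le\int_0^tw|h|$. Hence $\int_0^{t_1}w^2|\phi|^2\le C_2\int_0^{t_1}w^2|h|^2$, with $C_2$ independent of $s$. For $s^2>C_2$ it follows that
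\[
(s^2-C_2)\int_0^{t_1}|h|^2\le C_1 .
\]
Letting $s\to\infty$ shows that $h=0$ on $(0,t_1)$, and $t_1<T$ was arbitrary.
\end{proof}

\begin{lemma}\label{l:rigid}
Let $\x,\tilde\x\in\B$, $\lambda>0$ and $h\in\U_0$. If
\[
Q_{\x,\tilde\x}[h,\e]+\lambda(h,k)_\U=0\qquad\text{for all }\e=(\eta_0,k)\in\X,
\]
then $h=0$.
\end{lemma}

\begin{proof}
By \eqref{weakb} and density, the identity holds for all $\eta_0\in E_1$. Let $\tilde\Phi$ and $\tilde B$ be the operators of Section~\ref{s:lin} for the state $\tilde\cc$. Given $k\in\U$, choose
\[
\eta_0=-\int_I\tilde\Phi(0,s)\tilde B(s)k(s)\,ds\in E_1 .
\]
By \eqref{voc}, the pair $(\tilde\eta,\tilde z)=S_{\tilde\cc}\e$ satisfies $\tilde\eta(t)=-\int_t^{T_*}\tilde\Phi(t,s)\tilde B(s)k(s)\,ds$. Therefore
\[
\tilde\eta(T_*)=0,\qquad\|\tilde\eta(t)\|_{E_1}+\|\tilde z(t)\|_{H^2}\le C\Big(|k(t)|+\int_t^{T_*}|k|\,ds\Big).
\]
On the other hand, $(\eta,z)=S_{\bar\cc}h$ satisfies $\|\eta(t)\|_{E_1}+\|z(t)\|_{H^2}\le C\mathfrak h(t)$ by \eqref{linest}. The terminal term in \eqref{Qc} vanishes. Estimating the other terms by \eqref{prod} and applying Fubini's theorem, we get
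\[
\lambda|(h,k)_\U|\le C\int_I\mathfrak h(t)\Big(|k(t)|+\int_t^{T_*}|k|\,ds\Big)dt\le C\int_0^T\mathfrak h(t)|k(t)|\,dt .
\]
Lemma~\ref{l:carl} completes the proof.
\end{proof}

\subsection{Identification of the multiplier}
Let $\mathcal R$ be the set of $a\in\U_0^\perp$ for which there is a constant $C$ with
\[
|(a,k)_\U|\le C\|k\|_{L^2(0,T;H)}\qquad\text{for all }k\in\U_0^\perp .
\]
It is a linear subspace and a countable union of closed sets. It is also a proper subspace. Otherwise the uniform boundedness principle would make the norms of $\U$ and $L^2(0,T;H)$ equivalent on $\U_0^\perp$. That is impossible, since the embedding is compact and $\U_0^\perp\simeq H^2(\Gamma)$ has infinite dimension. In particular, the complement of $\mathcal R$ is dense in $\U_0^\perp$.

\begin{lemma}\label{l:mult}
Let $d\in\D$ have $a\notin\mathcal R$. Let $\x,\tilde\x$ be optimal for $d$, with multipliers $\lambda,\tilde\lambda$. If $\ell(\x,\lambda)=\ell(\tilde\x,\tilde\lambda)$ on $\X$, then $\x=\tilde\x$.
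\end{lemma}

\begin{proof}
For $k\in\U_0^\perp$ the hypothesis reads $(\tilde\lambda-\lambda)(a,k)_\U=F'(\x)k-F'(\tilde\x)k$. By \eqref{weakb}, $(\tilde\lambda-\lambda)a\in\mathcal R$, and so $\tilde\lambda=\lambda$. By \eqref{secant}, $h=\tilde g-g\in\U_0$ now satisfies the hypothesis of Lemma~\ref{l:rigid}.
\end{proof}

\subsection{The uniqueness theorem}
A Borel subset of a separable Banach space is \emph{Haar null} if some Borel probability measure vanishes on all its translates. We use two facts from \cite[Chapter~6]{BL}. Countable unions of Haar null sets are Haar null. A locally Lipschitz real function on an open subset of such a space is G\^ateaux differentiable outside a Haar null set.

\begin{theorem}[Uniqueness of the optimal control]\label{t:main}
Let $\beta\ge0$, $\zeta\ge0$, $\gamma>0$ and $\xi\in\{0,1\}$. Assume {\rm(H)}, which holds in the three cases of Theorem~\ref{t:horizon}.
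\begin{enumerate}
\item[(i)] The set $\G$ of initial data whose optimal control is unique and nondegenerate is open and dense in $\D$. On $\G$ the optimal control is a locally Lipschitz function of the data, and the growth estimate \eqref{growth} holds.
\item[(ii)] The data in $\D$ with more than one optimal control are contained in a Haar null set.
\item[(iii)] If $\gamma>C_0(1+\zeta)$, where $C_0$ is the constant of Theorem~\ref{t:C2}, then $\G=\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Lemma~\ref{l:open}, part (i) only requires density. This is proved in Steps 1--3.

\medskip\noindent\textbf{Step 1: a problem with free initial data.}
Take $d_\circ\in\D$ whose component $a_\circ$ is not in $\mathcal R$. Such points are dense. Take $\varepsilon>0$ so small that the closed $\varepsilon$-ball about $d_\circ$ lies in $\D$. It suffices to find a point of $\G$ in this ball.

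Choose $\sigma$ with $\sigma\varepsilon^2/2>\sup_\B J-\inf_\B J$, and minimize
\[
J_\sigma(\x)=J(\x)+\frac\sigma2\|\Pi\x-d_\circ\|_\X^2\qquad\text{subject to}\quad\|\Pi\x-d_\circ\|_\X\le\varepsilon,\quad\|g\|_\U\le M .
\]
The constraint set is a closed, bounded, convex subset of $\B$, so a minimizer exists. Let $d$ be its datum. The choice of $\sigma$ forces $\|d-d_\circ\|_\X<\varepsilon$.

Every point $\x$ that is optimal for $d$ also minimizes $J_\sigma$. Lagrange's rule for $J_\sigma$ then gives
\begin{equation}\label{prox}
\ell(\x,\lambda)\e=-\sigma(d-d_\circ,\Pi\e)_\X\qquad\text{for all }\e\in\X,
\end{equation}
with $\lambda\ge\gamma$ and $(\lambda-\gamma)(M-\|g\|_\U)=0$. Restricting \eqref{prox} to $\U_0$ shows that $\lambda$ is the multiplier in \eqref{kkt}.

\medskip\noindent\textbf{Step 2: uniqueness at $d$.}
Test \eqref{prox} by $k\in\U_0^\perp$ and use \eqref{weakb}. This gives $(\lambda+\sigma)a-\sigma a_\circ\in\mathcal R$, and therefore $a\notin\mathcal R$. The right side of \eqref{prox} is the same for all optimal points for $d$. By Lemma~\ref{l:mult} there is only one such point, which we call $\x$.

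\medskip\noindent\textbf{Step 3: nondegeneracy at $d$.}
Write $\Hs=\Hs(\x,\lambda)$. Let $\X_c=\X$ if $\lambda=\gamma$, and $\X_c=\{(\eta_0,k)\in\X:(g,k)_\U=0\}$ if $\lambda>\gamma$. We claim that
\begin{equation}\label{snc}
\Hs[\e,\e]+\sigma\|\Pi\e\|_\X^2\ge0\qquad\text{for all }\e\in\X_c .
\end{equation}
The left side is the Hessian at $\x$ of $J_\sigma+\frac{\lambda-\gamma}2\|g\|_\U^2$, and by \eqref{prox} the gradient of this function vanishes at $\x$. If $\lambda>\gamma$, the function is minimal at $t=0$ along the curve
\[
t\mapsto\Big(y_0+t\eta_0,\ M\frac{g+tk}{\|g+tk\|_\U}\Big),
\]
whose tangent at $t=0$ is $\e$. This gives \eqref{snc}. If $\lambda=\gamma$, then for a dense set of $\e$ one of $\pm\e$ is a feasible direction, and \eqref{snc} follows by continuity.

Let $h$ belong to the critical space. Then $h\in\X_c$ and $\Pi h=0$, so $\Hs[h,h]\ge0$. Suppose that $\Hs[h,h]=0$. The Cauchy--Schwarz inequality for the nonnegative form \eqref{snc} gives $\Hs[h,\e]=0$ for all $\e\in\X_c$. Hence there is $s\in\R$ with
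\[
\Hs[h,\e]=s\,(g,k)_\U\qquad\text{for all }\e=(\eta_0,k)\in\X .
\]
For $\e=(0,k)$ with $k\in\U_0^\perp$, this reads $F''(\x)[h,k]=s(a,k)_\U$. By \eqref{weakb}, $sa\in\mathcal R$, so $s=0$. Lemma~\ref{l:rigid} with $\tilde\x=\x$ now gives $h=0$.

Thus $\Hs$ is positive on the critical space. If it were not coercive there, we could find unit vectors $h_n\rightharpoonup h$ in that space with $\Hs[h_n,h_n]\to0$. By \eqref{weakb} and compactness, $F''(\x)[h,h]=-\lambda$. Then $h\ne0$ and $\Hs[h,h]=\lambda(\|h\|_\U^2-1)\le0$, a contradiction. So $d\in\G$, and (i) is proved.

\medskip\noindent\textbf{Step 4: proof of (ii).}
The data with $a\in\mathcal R$ form a proper Borel subspace. It is Haar null, as one sees by using Lebesgue measure on a transversal segment. By Lemma~\ref{l:opt}(i), it is therefore enough to prove uniqueness at those $d\in\D$ where $a\notin\mathcal R$ and $\val$ is G\^ateaux differentiable.

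Let $\x=d+b$ be optimal for such a datum, and let $r$ be as in the proof of Lemma~\ref{l:opt}. For $d'$ near $d$, the point
\[
\x(d')=d'+\frac{r(d')}{r(d)}\,b
\]
is admissible for $d'$. Hence $J(\x(d'))\ge\val(d')$, with equality at $d'=d$, and the two sides have the same derivative at $d$. We have $J'(\x)=\ell(\x,\lambda)-(\lambda-\gamma)(g,\cdot)_\U$. If $\lambda>\gamma$, the control of $\x(d')$ has constant norm $M$, so the last term does not contribute. Since $\ell(\x,\lambda)$ vanishes on $\U_0$, we conclude that
\[
\ell(\x,\lambda)=\val'(d)\circ\Pi .
\]
The right side does not depend on the optimal point, so Lemma~\ref{l:mult} gives uniqueness.

\medskip\noindent\textbf{Step 5: proof of (iii).}
For $h\in\U_0$ we have $\|h\|_w\le\|h\|_\U$. By \eqref{weakb}, for all $\x\in\B$ and $\lambda\ge\gamma$,
\[
\Hs(\x,\lambda)[h,h]\ge\big(\gamma-C_0(1+\zeta)\big)\|h\|_\U^2 .
\]
With $\lambda=\gamma$, this shows that $J$ is strictly convex on each admissible set. With $\lambda$ equal to the multiplier, it shows that the minimizer is nondegenerate.
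\end{proof}

\begin{remark}[Exceptional data exist]\label{r:sharp}
Let $\Omega$ be a disc, with boundary norms invariant under rotations and reflections, and let $\theta_0=0$, $u_0=0$. Then $\theta\equiv0$, and the problem is invariant under the action of $O(2)$ on the traction field $g\tau$. A unique optimal control would be invariant. Rotations would make it constant along $\Gamma$, and a reflection would then make it zero.

Now fix an admissible control $g_1$ that does not vanish identically on $I$. Its velocity is not identically zero, so $\mathcal E=\int_I\|\curl u\|^2\,dt>0$. If $\gamma<\zeta\mathcal E/\|g_1\|_\U^2$, then $g_1$ has negative cost, whereas the zero control has cost $0$. In this range the optimal control is not unique. So $\G$ can differ from $\D$, and the threshold in (iii) must in general grow linearly in $\zeta$.
\end{remark}

\section{Conclusion and future perspectives}

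Neither wall friction nor the enstrophy reward obstructs uniqueness of the optimal mixing control. A large control weight is needed only to rule out a nowhere dense, Haar null set of initial data. The argument relies on the reversibility in time of the linearized second-grade system and on unique continuation for the equation satisfied by the control.

Two restrictions remain. First, the density statement perturbs $\theta_0$ and $u_0$ together, including the initial traction. We do not prove that uniqueness is generic in $\theta_0$ alone, for instance for a fluid starting from rest. Second, for the active scalar the bound $\alpha_0$ depends on the horizon and on the size of the data. Global existence for arbitrary $\alpha$ is not settled here. Theorem~\ref{t:main} applies on any horizon for which (H) can be verified.

\end{document}
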